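\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}

\title{A Short Analysis of Fast Cross-Polytope\\ Locality-Sensitive Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kennedy and Ward showed that cross-polytope hashing keeps its optimal asymptotic sensitivity when the input is first compressed by a subsampled randomized Hadamard transform. We give a short, self-contained proof, which uses neither the restricted isometry property nor the known collision estimate for the cross-polytope. The proof needs only $\OO(\ln^2 d')$ Hadamard rows, where $2d'$ is the number of hash values. It also determines the rate of convergence, and this corrects the original statement. The exponent is within $\OO(1/\ln d')$ of that of an ideal partition into $2d'$ spherical caps, but its distance from its limit is $\Theta(\ln\ln d'/\ln d')$.
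\end{abstract}

\section{Introduction}

In approximate near neighbor search, a query lies within distance $R$ of some point of a data set, and we must return a data point within distance $cR$. Indyk and Motwani \cite{IM} reduced this task to finding random hash functions under which near pairs collide more often than far pairs, a method called \textbf{locality-sensitive hashing} (LSH). We work on the Euclidean unit sphere $S^{d-1}$, and fix $c>1$ and $0<R<2/c$.

\begin{definition}
For a random hash function $h$ on $S^{d-1}$, let
\[
p_1=\inf_{\|x-y\|\le R}\Pr[h(x)=h(y)],\qquad
p_2=\sup_{\|x-y\|\ge cR}\Pr[h(x)=h(y)].
\]
The \textbf{sensitivity exponent} of $h$ is $\rho=\ln(1/p_1)/\ln(1/p_2)$.
\end{definition}

A query among $N$ points then costs roughly $N^\rho$ hash evaluations, so both $\rho$ and the evaluation time matter.

For a vector $z$, let $\nu(z)$ be the point of $\{\pm e_i\}$ nearest to $z/\|z\|$. It records the position and sign of the coordinate of $z$ that is largest in absolute value. The \emph{cross-polytope} hash, which originates in \cite{TT}, applies $\nu$ after multiplying by a $d\times d$ Gaussian matrix. Andoni, Indyk, Laarhoven, Razenshteyn and Schmidt \cite{AILRS} proved that its exponent tends to
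\[
\rho_*=\frac1{c^2}\,\frac{4-c^2R^2}{4-R^2}=\frac{\kappa_1}{\kappa_2},
\qquad\text{where}\quad
\kappa_1=\frac{R^2}{4-R^2},\quad \kappa_2=\frac{c^2R^2}{4-c^2R^2}.
\]
To avoid the dense $d\times d$ product, Kennedy and Ward \cite{KW} introduced the \emph{fast cross-polytope} hash
\begin{equation}\label{hash}
h_F(x)=\nu(\GG H_SD_b\,x).
\end{equation}
Here $D_b$ is a diagonal matrix of independent random signs, $H_S$ consists of a uniformly random set $S$ of $m$ rows of the Hadamard matrix, and $\GG\in\RR^{d'\times m}$ has independent standard normal entries. The three matrices are independent, and $m\le d'\le d$. Their main theorem \cite[Theorem 4]{KW} takes $m=\OO(\ln^5 d\,\ln^4\ln d)$. Its first part states that $\rho=\rho_*+o(1)$, with evaluation time $\OO(d\ln d)$. Its second part states that the rate of convergence is optimal, and gives that rate as $\OO(1/\ln d')$.

\subsection{Our Contributions}

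\subsubsection{An elementary proof of optimal asymptotic sensitivity}

As in \cite{KW}, we condition on the projection $H_SD_b$ and control how much it changes an angle. The proof there imports three substantial theorems. We replace them with two short lemmas, proved in full (Table \ref{tab}).

The main simplification is to condition on the rows of $\GG$ that do \emph{not} determine the hash value. A collision is then the event that one Gaussian pair lies in a quadrant. We bound the density of this pair by a product of two exponentials, which leaves a one-dimensional question about a maximum of independent normal variables.

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{|p{3.5cm}|p{5.6cm}|p{5.4cm}|}
\hline
 & Kennedy and Ward & This paper\\ \hline
Collision probability & Theorem 1 of \cite{AILRS} & Expansion of the normal density at one point (Lemma \ref{collision})\\ \hline
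Change of angle & Restricted isometry theorem of \cite{HR} and the reduction of \cite{KrW} & One exponential moment (Lemma~\ref{angle})\\ \hline
Hadamard rows & $\OO(\ln^5 d\,\ln^4\ln d)$ & $\OO(\ln^2 d')$\\ \hline
\end{tabular}
\end{table}

\subsubsection{The exact rate of convergence, and the running time}

Two points of the original statement need attention.

\begin{itemize}
\item \emph{The formula $\rho=\rho_*+\OO(1/\ln d')$ is false as written.} Its derivation ends by taking this rate from \cite[Theorem 1]{AILRS}, which gives only $\OO(\ln\ln d'/\ln d')$. We show that a positive term of the latter order is present, and we compute it. The error $\OO(1/\ln d')$ is correct once this term is included. It is also correct when $\rho$ is compared with the spherical cap benchmark on which the optimality claim rests.

\item The operation count in \cite{KW} is $\OO(d\ln d+d'm)$, which gives the stated time only when $d'm=\OO(d\ln d)$. Little is lost by this restriction, since $d'=\lfloor d/m\rfloor$ has the same exponent as $d'=d$ up to $\OO(1/\ln d)$. For completeness we cover the remaining values of $d'$ as well, in expected time and with precomputed tables.
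\end{itemize}

We do not treat the separate low-randomness scheme of \cite[Theorem 5]{KW}.

\subsection{Related work}

The collision estimate of \cite{AILRS} is accurate up to powers of $\ln d$. Its proof conditions on the winning row, bounds the Gaussian measure of the resulting random parallelogram, and integrates a high power of that measure. Becchetti et al.\ \cite{BCG} recently gave an elementary analysis of the related event that two correlated normal variables exceed a fixed threshold. They remark that it may also be applied to the cross-polytope.

The order of magnitude in Lemma \ref{collision}, including its logarithmic factor, is known for the analogous problem without absolute values. It appears in work on multivariate records \cite{Gn,HH} and on MAX-$k$-CUT \cite{dKPW,KKMO}. Expanding a normal density at the corner of a quadrant goes back at least to Savage \cite{Sa}.

Flattening a vector with $HD_b$ and Hoeffding's inequality is due to Ailon and Chazelle \cite{AC}. Cohen, Nelson and Woodruff \cite{CNW} proved bounds for the subsampled transform that do not depend on $d$, and Lemma \ref{angle} is an elementary bound of that kind. The lookup tables in Section \ref{tables} follow Williams \cite{Wi}.

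\section{Notation}

We abbreviate $n=d'$ and assume that $n$ is large in terms of $R$ and $c$. We write $f\lesssim g$ for $f=\OO(g)$, and $f\asymp g$ if also $g\lesssim f$. Implied constants may depend on $R$ and $c$, while $C$ denotes absolute constants. Padding with zeros, we take $d$ to be a power of two. The Hadamard matrix $H$ has entries $\pm1$, and $\Phi=m^{-1/2}H_SD_b$, so that $h_F(x)=\nu(\GG\Phi x)$. Ties in $\nu$ go to the least index, and $\nu(0)=e_1$.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent pairs of jointly normal variables with mean $0$, variance $1$ and correlation $\alpha$. Define $t$ by $\Pr[|X_1|>t]=1/n$. The usual normal tail estimate gives
\begin{equation}\label{mills}
e^{-t^2/2}\asymp t/n,\qquad t^2\sim2\ln n.
\end{equation}
With $X=(X_i)$ and $Y=(Y_i)$, put
\[
P(\alpha)=\Pr[\nu(X)=\nu(Y)],\qquad
\Lambda(\alpha)=2n\Pr[X_1>t,\ Y_1>t],\qquad
\kappa(\alpha)=\frac{1-\alpha}{1+\alpha}.
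\]
We extend $P$ by $0$ to the left of $-1$ and by $1$ to the right of $1$. The distances $R$ and $cR$ correspond to the inner products $\alpha_1=1-R^2/2$ and $\alpha_2=1-c^2R^2/2$, and $\kappa(\alpha_j)=\kappa_j$.

The quantity $\Lambda$ is the collision probability that one would get in high dimension if the sphere could be tiled by $2n$ equal caps. We write $\rho_{\rm cap}=\ln\Lambda(\alpha_1)/\ln\Lambda(\alpha_2)$ for the exponent of this ideal scheme.

\section{Main Results}

\begin{theorem}\label{main}
There is $C_0=C_0(R,c)\ge1$ such that the following hold for the hash \eqref{hash} as $d'\to\infty$, uniformly over $C_0\ln^2d'\le m\le d'\le d$.
\begin{enumerate}
\item[(i)] The exponent satisfies
\[
\rho=\frac1{c^2}\,\frac{4-c^2R^2}{4-R^2}+o(1).
\]
\item[(ii)] More precisely,
\[
\rho=\rho_*+\frac{\kappa_2-\kappa_1}{2\kappa_2^2}\,\frac{\ln\ln d'}{\ln d'}+\OO\Big(\frac1{\ln d'}\Big)
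\qquad\text{and}\qquad
\rho=\rho_{\rm cap}+\OO\Big(\frac1{\ln d'}\Big).
\]
\item[(iii)] If $d'm=\OO(d\ln d)$, direct evaluation of $h_F(x)$ takes time $\OO(d\ln d)$. For all $d'\le d$ and $m\le\ln^{\OO(1)}d$, precomputed tables allow exact evaluation in expected time $\OO(d\ln d)$ for each $x$. The tables have size $\OO(d^{3/2})$ if $m=\OO(\ln^2d)$, and quasi-polynomial size otherwise.
\end{enumerate}
\end{theorem}

The theorem covers the choice $m\asymp\ln^5d\,\ln^4\ln d$ of \cite{KW}, as well as the smaller choice $m=\lceil C_0\ln^2d\rceil$. Since $\kappa_2>\kappa_1$, part (ii) shows that $(\rho-\rho_*)\ln d'\to\infty$.

In \cite{KW}, optimality of the rate means matching the lower bound of \cite[Theorem 2]{AILRS}. That bound concerns $cR=\sqrt2$ and compares a hash family with the ideal partition into caps. The second formula in (ii) is this match, with error $\OO(1/\ln d')$. We neither use nor reprove the lower bound itself.

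\subsection{Theorem \ref{main} Parts (i) and (ii) Proof}

We use two lemmas, whose proofs are in the appendix.

\begin{lemma}\label{collision}
The function $P$ is nondecreasing. Uniformly for $\alpha$ in any fixed compact subset of $(-1,1)$,
\[
P(\alpha)\asymp\Lambda(\alpha)\asymp n^{-\kappa(\alpha)}(\ln n)^{(\kappa(\alpha)-1)/2}.
\]
\end{lemma}

\begin{lemma}\label{angle}
For $x,y\in S^{d-1}$, let $\tilde\alpha$ be the cosine of the angle between $\Phi x$ and $\Phi y$, and let $\Delta=|\tilde\alpha-\langle x,y\rangle|$. Set $\Delta=2$ if $\Phi x$ or $\Phi y$ is zero. Then $\EE\,e^{\Delta\sqrt m/10}\le C$.
\end{lemma}

Given $\Phi$, with $\Phi x$ and $\Phi y$ nonzero, the points $x$ and $y$ collide with probability exactly $P(\tilde\alpha)$. By monotonicity,
\begin{equation}\label{sandwich}
\EE\,P(\langle x,y\rangle-\Delta)\le\Pr[h_F(x)=h_F(y)]\le\EE\,P(\langle x,y\rangle+\Delta).
\end{equation}
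This includes the degenerate case, where the two integrands are $0$ and $1$.

Let $\alpha\in\{\alpha_1,\alpha_2\}$. There is $L=L(R,c)$ such that
\begin{equation}\label{stable}
P(\alpha-1/\ln n)\gtrsim P(\alpha),\qquad
P(\alpha+s)\lesssim n^{Ls}P(\alpha)\quad\text{for all }s\ge0.
\end{equation}
Indeed, $\kappa$ is Lipschitz on compact subsets of $(-1,1)$, so Lemma \ref{collision} gives the first bound, and the second for $s\le s_0=(1-\alpha)/2$. For $s>s_0$ we have $n^{Ls}P(\alpha)\ge1$ as soon as $Ls_0\ge\kappa(\alpha)+1$.

Choose $C_0\ge100L^2$, so that $\EE\,n^{L\Delta}\le C$ by Lemma \ref{angle}. Enlarge $C_0$ so that Markov's inequality gives $\Pr[\Delta>1/\ln n]\le Ce^{-\sqrt{C_0}/10}\le1/2$. Then \eqref{sandwich} and \eqref{stable} yield
\begin{align*}
\Pr[h_F(x)=h_F(y)]&\le\EE\,P(\alpha+\Delta)\lesssim P(\alpha)\,\EE\,n^{L\Delta}\lesssim P(\alpha)
&&\text{if }\langle x,y\rangle\le\alpha,\\
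\Pr[h_F(x)=h_F(y)]&\ge\tfrac12P(\alpha-1/\ln n)\gtrsim P(\alpha)
&&\text{if }\langle x,y\rangle\ge\alpha.
\end{align*}
Both bounds apply when $\langle x,y\rangle=\alpha$. Hence $p_j\asymp P(\alpha_j)\asymp\Lambda(\alpha_j)$ for $j=1,2$, that is,
\[
\ln\frac1{p_j}=\ln\frac1{\Lambda(\alpha_j)}+\OO(1)
=\kappa_j\ln n+\frac{1-\kappa_j}2\ln\ln n+\OO(1).
\]
Dividing gives $\rho=\rho_{\rm cap}+\OO(1/\ln n)$, and
\[
\rho-\frac{\kappa_1}{\kappa_2}
=\frac{\kappa_2\ln(1/p_1)-\kappa_1\ln(1/p_2)}{\kappa_2\ln(1/p_2)}
=\frac{\frac12(\kappa_2-\kappa_1)\ln\ln n+\OO(1)}{\kappa_2^2\ln n+\OO(\ln\ln n)}.
\]
This proves (ii), and therefore (i). \qed

\subsection{Theorem \ref{main} Part (iii) Proof}

The fast Hadamard transform computes $\Phi x$ in time $\OO(d\ln d)$. Multiplying by $\GG$ and finding the largest coordinate takes time $\OO(d'm)$. This proves the first assertion. For larger $d'$, we approximate all coordinates by table lookup and compute exactly only those that could be the largest. Section \ref{tables} gives the details.

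\section{Open Problems}

Lemma \ref{collision} relies on the independence of the rows of $\GG$. It therefore says nothing about the scheme used in the experiments of \cite{AILRS}, which has no Gaussian stage.

\begin{problem}
Does the exponent of $x\mapsto\nu(HD_bHD_{b'}HD_{b''}x)$, with three independent sign matrices, tend to $\rho_*$? If so, does it have the second-order term of Theorem \ref{main}?
\end{problem}

\section{Appendix}

\subsection{Proof of Lemma \ref{collision}}

Apart from ties, which have probability zero, the cells of $z\mapsto\nu(\GG z)$ are convex cones. So if two unit vectors collide, every point of the shorter arc between them collides with both. Hence $P$ is nondecreasing.

Let $A=\max_{i\ge2}|X_i|$ and $B=\max_{i\ge2}|Y_i|$. The pair $(A,B)$ is independent of $(X_1,Y_1)$, and symmetry among the $2n$ hash values gives
\[
P(\alpha)=2n\Pr[X_1>A,\ Y_1>B].
\]
The density $\varphi$ of $(X_1,Y_1)$ is proportional to $e^{-Q}$, where $Q(u,v)=\frac{u^2-2\alpha uv+v^2}{2(1-\alpha^2)}\ge0$. Expanding $Q$ at $(t,t)$ gives
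\begin{equation}\label{expand}
\varphi(t+u,t+v)=\varphi(t,t)\,e^{-\lambda u}e^{-\lambda v}e^{-Q(u,v)},
\qquad\lambda=\frac t{1+\alpha}.
\end{equation}
Put $M=n\varphi(t,t)/t^2$. Since $Q(t,t)=(1+\kappa(\alpha))t^2/2$, equation \eqref{mills} shows that
\[
M\asymp nt^{-2}(t/n)^{1+\kappa(\alpha)}\asymp n^{-\kappa(\alpha)}(\ln n)^{(\kappa(\alpha)-1)/2}.
\]
It therefore suffices to prove $M\lesssim\Lambda(\alpha)\lesssim P(\alpha)\lesssim M$.

The first inequality follows by integrating \eqref{expand} over $0\le u,v\le1/t$. The second holds because $\Pr[A\le t,\ B\le t]\ge(1-2/n)^{n-1}\gtrsim1$.

For the third, drop the factor $e^{-Q(u,v)}\le1$ from \eqref{expand} and integrate over $u>A-t$, $v>B-t$. As $A$ and $B$ have the same law, Cauchy--Schwarz gives
\[
P(\alpha)\le\frac{2n\varphi(t,t)}{\lambda^2}\,\EE\big[e^{\lambda(t-A)}e^{\lambda(t-B)}\big]
\lesssim M\,\EE\,e^{2\lambda(t-A)}.
\]
For $0\le s\le t\le u$ we have $e^{-(u-s)^2/2}\ge e^{st/2}e^{-u^2/2}$. Integrating over $u>t$ gives $\Pr[|X_1|>t-s]\ge e^{st/2}/n$, so
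\begin{equation}\label{maximum}
\Pr[A\le t-s]\le(1-e^{st/2}/n)^{n-1}\le\exp\big(-\tfrac12e^{st/2}\big).
\end{equation}
For $s>t$ the probability on the left is zero. Thus $W=e^{t(t-A)/2}$ satisfies $\Pr[W\ge w]\le e^{-w/2}$ for all $w\ge1$, and $\EE\,e^{2\lambda(t-A)}=\EE\,W^{4/(1+\alpha)}\lesssim1$. \qed

\subsection{Proof of Lemma \ref{angle}}

Fix a unit vector $v$ and let $w_i=(HD_bv)_i^2$. Then
\[
\frac1d\sum_{i=1}^dw_i=1,\qquad
\|\Phi v\|^2=\frac1m\sum_{i\in S}w_i,\qquad
\Pr[w_i>s]\le2e^{-s/2},
\]
where the last bound is Hoeffding's inequality for a sum of random signs. In particular, the event $\mathcal E$ that $w_i\le\sqrt m$ for all $i\in S$ fails with probability at most $2me^{-\sqrt m/2}$.

Let $\theta=\pm1/(2\sqrt m)$ and $a_i=1+\theta w_i+\theta^2w_i^2>0$. On $\mathcal E$ we have $e^{\theta w_i}\le a_i$ for $i\in S$. Maclaurin's inequality states that the average of $\prod_{i\in S}a_i$ over all $m$-element sets $S$ is at most $(\frac1d\sum_ia_i)^m$. Therefore
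\[
\EE_S\Big[\mathbf 1_{\mathcal E}\,e^{\theta m(\|\Phi v\|^2-1)}\Big]
\le e^{-\theta m}\Big(1+\theta+\frac{\theta^2}d\sum_iw_i^2\Big)^m
\le\exp\Big(\sum_i\frac{w_i}d\cdot\frac{w_i}4\Big)
\le\sum_i\frac{w_i}d\,e^{w_i/4}.
\]
The last step is Jensen's inequality with the weights $w_i/d$. By the tail bound on $w_i$, the right side has expectation at most $C$. Markov's inequality, applied for both signs of $\theta$, now gives
\begin{equation}\label{norm}
\Pr\big[\,\big|\|\Phi v\|^2-1\big|>\delta\,\big]
\le Ce^{-\delta\sqrt m/2}+2me^{-\sqrt m/2}\le Ce^{-\delta\sqrt m/4}
\qquad(0\le\delta<1).
\end{equation}

Suppose that $\Phi$ preserves the squared norms of $x$, $y$, $x+y$ and $x-y$ within factors $1\pm\delta$. Then $\|\Phi x\|\|\Phi y\|$ is within $\delta$ of $1$. By polarization, $\langle\Phi x,\Phi y\rangle=\tilde\alpha\|\Phi x\|\|\Phi y\|$ is within $\delta$ of $\langle x,y\rangle$. Since $|\tilde\alpha|\le1$, it follows that $\Delta\le2\delta$. Hence \eqref{norm} gives $\Pr[\Delta>s]\le Ce^{-s\sqrt m/8}$ for $0\le s<2$. As $\Delta\le2$ always, integrating this tail proves the lemma. \qed

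\subsection{Proof of Theorem \ref{main} Part (iii) for large $d'$}\label{tables}

We charge unit cost for real arithmetic, for rounding, and for operations on words of $\OO(\ln d)$ bits. We may assume $n\ge d/m$, since otherwise direct evaluation suffices, and also $\Phi x\ne0$. If some entry of $\GG$ exceeds $m$ in absolute value, we evaluate directly. This has probability at most $2nme^{-m^2/2}=\OO(1/m)$, so it adds $\OO(n)$ to the expected time.

\emph{Approximating all coordinates.} Let $z=\Phi x/\|\Phi x\|$, and round its entries to multiples of $m^{-2}$ to get $\hat z$. Then $\|\GG z-\GG\hat z\|_\infty\le1$. Split the columns of $\GG$ into $\lceil m/k\rceil$ blocks of at most $k$ columns. On each block, $\hat z$ has at most $(2m^2+1)^k$ possible values. For each value, store in advance its product with that block of $\GG$, rounded to multiples of $1/m$. Adding one stored vector per block gives a vector $\xi$ with $\|\xi-\GG z\|_\infty\le2$.

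After a shift by $m^2$ and multiplication by $m$, the stored entries are integers in $[0,2m^3]$, and their sums lie in $[0,2m^4]$. So we can pack $\Omega(\ln d/\ln m)$ of them into a word and add them in parallel. Computing $\xi$ then takes time
\[
\OO\Big(n+\Big\lceil\frac mk\Big\rceil\frac{n\ln m}{\ln d}\Big).
\]
If $m=\OO(\ln^2d)$, take the largest $k$ with $(2m^2+1)^k\le d^{1/3}$. The time is $\OO(d(\ln\ln d)^2)$, and the tables hold at most $nmd^{1/3}=\OO(d^{3/2})$ entries. For larger polylogarithmic $m$, take $k=m$. The time is then $\OO(d)$, and the tables have quasi-polynomial size.

\emph{Finding the largest coordinate.} Every index maximizing $|(\GG z)_i|$ satisfies $|\xi_i|\ge\|\xi\|_\infty-4$. We compute $(\GG z)_i$ exactly for all indices satisfying this inequality, at cost $\OO(m)$ each, and so obtain $h_F(x)$. Each such index has $|(\GG z)_i|\ge\|\GG z\|_\infty-8$. Since $\GG z$ is a standard normal vector, the expected number of them is at most
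\[
n\Pr[A\le t/2]+n\Pr[|X_1|\ge t/2-8]\le n^{3/4+o(1)},
\]
by \eqref{maximum} and \eqref{mills}. This step therefore takes expected time $\OO(d)$. Together with the computation of $\Phi x$, the total is $\OO(d\ln d)$. \qed

\end{document}
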